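\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\begin{center}
\Large\bf Motility-Induced Phase Separation via Anchored Dynamics
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Self-propelled particles that slow down in crowded regions are predicted to separate into a dense and a dilute phase, even when no force acts between them. However, the existing analytical results on this motility-induced phase separation rest on coarse-graining approximations or on rates that are rescaled with the size of the system. We prove it with all microscopic parameters fixed, in every dimension $d\ge2$. The method is to run an underdamped anchored Langevin dynamics with a separate reference potential for each particle, chosen so that every force vanishes and the interaction survives only in the speeds. For an explicit finite-range speed rule and any persistence time, we show that the steady state consists of macroscopic dense and dilute domains, and that a homogeneous initial state separates locally into the same two phases in a time independent of the system size. On the lattice, we prove the Tailleur--Cates common-tangent construction for anchored rates built from a general speed--density relation, and we solve one planar model exactly. Its order parameter has the Ising exponent $1/8$.
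\end{abstract}

\section{Introduction}

The phenomenon of \textit{motility-induced phase separation} (MIPS), in which self-propelled particles condense without attracting each other, is central to the physics of bacterial suspensions and active colloids \cite{CT15,OSTZ}. It was predicted in \cite{TC08} for \textit{quorum-sensing particles}, whose positions solve
\begin{equation}\label{eq:model}
dX_i=a_i(X)\,V_i\,dt,\qquad i=1,\dots,N,
\end{equation}
where the speed $a_i$ decreases with the crowding around $X_i$, and $V_1,\dots,V_N$ are independent stationary Markov processes with persistence time $1/\gamma$. There are three standard choices for $V_i$. For \textit{active Ornstein--Uhlenbeck particles}, $dV_i=-\gamma V_i\,dt+\sqrt{2\gamma}\,dB_i$. For \textit{active Brownian particles}, $V_i$ has generator $\frac{\gamma}{d-1}\Delta$ on the unit sphere. For \textit{run-and-tumble particles}, $V_i$ is resampled uniformly on the unit sphere at rate $\gamma$. If the speed at local density $r$ is $v(r)$, the theory of \cite{TC08} predicts separation when
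\begin{equation}\label{eq:f}
f(r):=r\log r-r+F(r),\qquad F(r):=\int_0^r\log v(u)\,du,
\end{equation}
is not convex, and obtains the two densities from a common tangent to $f$.

The difficulty in proving such a statement is that \eqref{eq:model} is not reversible and its steady state is in general unknown. Exact steady states are available for one particle, whose density is inversely proportional to its speed \cite{Schnitzer}, for two particles \cite{SEB}, and for lattice particles with on-site interactions \cite{TTCB}. In the last case the steady state factorizes, and one finds isolated dense sites rather than domains. For interactions of positive range, \cite{GCV,Dinelli} show that a coarse-grained diffusive description is in equilibrium when the logarithm of the speed is a functional derivative of the density; the phase diagram in \cite{Dinelli} is then computed under local and mean-field approximations. Phase separation has also been studied in formally derived macroscopic equations \cite{BBES}. The closest exact results concern active lattice gases whose rates are scaled with the system size so that symmetric diffusion dominates microscopically. Hydrodynamic limits hold in that regime \cite{Erignoux}, and the limiting equations phase separate \cite{KEBT}. Whether the critical point of MIPS is of Ising type has been debated on the basis of simulations \cite{Siebert,GM}.

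We are not aware of any proof of MIPS in the thermodynamic limit with the sensing range, the speeds and the persistence time all held fixed. This is the problem we address.

Our starting point comes from sampling. Building on \cite{GNZZ}, Feng, Nguyen and Zhu \cite{FNZ} recently introduced the \textit{underdamped anchored Langevin dynamics}
\begin{equation}\label{eq:UALD}
dX=e^{U-U_0}\,V\,dt,\qquad dV=-\gamma V\,dt-e^{U-U_0}\,\nabla U_0\,dt+\sqrt{2\gamma}\,dB,
\end{equation}
which preserves $e^{-U(x)-|v|^2/2}$ for any reference potential $U_0$. The potential $U$ enters \eqref{eq:UALD} only through a speed, and the velocity noise does not see it. We apply this construction to each particle separately. The reference potential of particle $i$ is $U(X^{(i)})$, where $X^{(i)}$ is the configuration with particle $i$ removed. It does not depend on $X_i$, so the force in \eqref{eq:UALD} vanishes, and what remains is \eqref{eq:model} with the \textit{anchored speeds}
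\begin{equation}\label{eq:anchor}
a_i(X)=e^{U(X)-U(X^{(i)})}.
\end{equation}
This is the finite-$N$ form of the integrability condition in \cite{GCV,Dinelli}. We need a potential $U$ for which \eqref{eq:anchor} is a bounded slowdown rule and which has a phase transition. We use the Widom--Rowlinson energy \cite{WR,Ruelle}. Let $B(\omega)$ be the union of the closed unit balls centered at the points of $\omega$, let $\beta>0$, and set
\begin{equation}\label{eq:speed}
U(\omega):=\beta|B(\omega)|,\qquad a(x,\omega):=e^{\beta|B(x)\setminus B(\omega)|},\qquad a_i(X)=a(X_i,X^{(i)}).
\end{equation}
Thus a particle is faster when it has more of its surroundings to itself. Its speed lies in $[1,e^{\beta|B(0)|}]$, depends only on the particles within distance $2$, and can only decrease when a particle is added.

Our contributions are the following.
\begin{itemize}
\item We identify the steady state of \eqref{eq:model} with the speeds \eqref{eq:speed} (Theorem~\ref{thm:invariant}). For large $\beta$ and a whole interval $(\rho_-,\rho_+)$ of densities, it separates into macroscopic domains of densities $\rho_-$ and $\rho_+$ (Theorem~\ref{thm:steady}). This holds for all $d\ge2$, all $\gamma>0$ and all three velocity processes.
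\item We show that independent uniform initial positions separate locally into the same two phases, in the proportions given by the lever rule, within a time that does not grow with the system (Theorem~\ref{thm:dynamic}).
\item For lattice run-and-tumble particles with anchored rates built from a general function $v$, we prove macroscopic separation near the common-tangent densities of \eqref{eq:f}, at a large but fixed number of particles per site (Theorem~\ref{thm:TC}).
\item For one planar lattice model we compute the entire phase diagram, including the critical point and the exponent $1/8$ (Theorem~\ref{thm:ising}).
\end{itemize}
All of these results concern speeds of the form \eqref{eq:anchor}. We do not treat arbitrary sensing rules, for which the common-tangent densities are expected to need corrections \cite{Solon}, or particles interacting through forces.

The equilibrium part of our proofs uses the two-color and random-cluster representations of \cite{WR,CCK}, a coarse-graining in the spirit of \cite{BIV}, and the reflection positivity argument of \cite{DS}; see \cite{HJLP} for a related use of the latter. The dynamical part adapts the entropy method of \cite{FFL} and the two-block idea of \cite{GPV}.

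\subsection*{Notations}
\begin{itemize}
\item Throughout, $d\ge2$, $L$ is a large integer, and the particles move on $\T_L:=(\R/L\Z)^d$. In limits $L\to\infty$ we assume $N/L^d\to\rho\in(0,\infty)$. Constants $c,C>0$ do not depend on $L$.
\item A configuration $\omega$ is identified with its counting measure. We write $\omega(A)$ for its number of points in $A$, $|\omega|$ for the total number, and $\langle h,\omega\rangle:=\sum_{x\in\omega}h(x)$. For an integer $\ell$, the local density is $\rho_\ell:=\ell^{-d}\omega([0,\ell)^d)$.
\item For a region $A$, $|A|$ is its volume and $\Per(A)$ its perimeter. $\mathcal W_1$ is the $1$-Wasserstein distance on $\R$.
\item $\kappa$ is the stationary law of $V_i$. It is centered, with covariance a positive multiple of the identity. The velocity processes are always independent of $X(0)$.
\end{itemize}

\section{Main Results}

Section~\ref{sec:continuum} treats the dynamics \eqref{eq:model} with the speeds \eqref{eq:speed}. Section~\ref{sec:lattice} treats lattice particles.

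\subsection{Continuous-Space Analysis}\label{sec:continuum}

\subsubsection{Invariant distribution}

The speeds \eqref{eq:speed} are Lipschitz in $X$, so \eqref{eq:model} has a unique global solution for every velocity path. Let $\mu_N\propto e^{-U(X)}dX$ on $\T_L^N$.

\begin{theorem}[Steady state]\label{thm:invariant}
\textup{(i)} The law $\mu_N\otimes\kappa^{\otimes N}$ is invariant for \eqref{eq:model}.

\textup{(ii)} If $X(0)$ has a bounded density, then $T^{-1}\int_T^{2T}\mathrm{Law}(X(t))\,dt\to\mu_N$ weakly as $T\to\infty$.
\end{theorem}

\begin{proof}
Fix the velocity path and let $b_t:=(a_iV_i(t))_{i\le N}$. By \eqref{eq:anchor}, in the sense of distributions,
\[
\dv\big(e^{-U}b_t\big)=\sum_iV_i(t)\cdot\nabla_{X_i}e^{-U(X^{(i)})}=0 .
\]
Solutions of the continuity equation with a Lipschitz field are unique \cite[Section 8.1]{AGS}, so the flow of $b_t$ preserves $\mu_N$. If $X(0)\sim\mu_N$, then $X(t)$ therefore has law $\mu_N$ conditionally on the velocity path. This gives (i). Part (ii) is proved after Lemma~\ref{lem:ibp}.
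\end{proof}

\subsubsection{Phase separation in the steady state}

For a bounded Borel set $D\subset\R^d$, let $P_D$ be the point process with density proportional to $e^{-U}$ with respect to the Poisson process of intensity $\beta$ on $D$. With $Q_s:=[0,s)^d$, define
\begin{equation}\label{eq:binodal}
\rho_-:=\sup_{s>0}\frac{\E_{P_{Q_s}}|\omega|}{s^d},\qquad
\theta:=\sup_{s>0}\frac{\E_{P_{Q_s}}|B(\omega)\cap Q_s|}{s^d},\qquad
\rho_+:=\beta(1-\theta).
\end{equation}
For $\rho\in(\rho_-,\rho_+)$, the \textit{lever rule} $\rho=\alpha\rho_++(1-\alpha)\rho_-$ defines $\alpha\in(0,1)$.

Partition $\T_L$ into $n^d$ congruent cubes $Q$, called \textit{blocks}, where $n:=\lfloor L^{d/(d+1)}\rfloor$. Their side is of order $L^{1/(d+1)}$, and $n^d/L^{d-1}\to\infty$. The distance from $\omega$ to the two-phase profile with dense region $A$ is
\[
\Delta(\omega,A):=L^{-d}\sum_Q\Big|\,\omega(Q)-\rho_+|Q\cap A|-\rho_-|Q\setminus A|\,\Big| .
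\]

\begin{theorem}[Macroscopic phase separation]\label{thm:steady}
There are $\beta_0,c>0$, depending only on $d$, such that for $\beta\ge\beta_0$,
\begin{equation}\label{eq:sizes}
0<\rho_-\le e^{-c\beta}<\beta-e^{-c\beta}\le\rho_+\le\beta,
\end{equation}
and for every $\rho\in(\rho_-,\rho_+)$ there is $C$ with the following property. For every $\varepsilon>0$ and all large $L$, with $\mu_N$-probability at least $1-e^{-L^{d-1}}$ there is a polyhedral set $A\subset\T_L$ with
\[
\Per(A)\le CL^{d-1},\qquad\big||A|/L^d-\alpha\big|\le\varepsilon,\qquad\Delta(X,A)\le\varepsilon .
\]
\end{theorem}

The perimeter bound excludes a fine mixture of the two phases: the domains have size comparable to $L$.

\subsubsection{Proof of Theorem~\ref{thm:steady}}

\textbf{Step 0: comparison inequalities.}
Let $P_L^z$ have density proportional to $e^{-U}$ with respect to the Poisson process of intensity $z$ on $\T_L$. Up to labeling, $\mu_N=P_L^z(\,\cdot\mid|\omega|=N)$.

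We use the following criterion \cite{GK}. If two finite point processes have Papangelou intensities with $\lambda(x,\omega)\le\lambda'(x,\omega')$ whenever $\omega\subset\omega'$, then the second stochastically dominates the first. The Papangelou intensity of $P_L^z$ is $z/a(x,\omega)$, which increases with $\omega$ and is at most $z$. Hence:
\begin{itemize}
\item[(D1)] under $P_L^z$, the configuration in a region, given the configuration outside, is dominated by a Poisson process of intensity $z$;
\item[(D2)] if $D_1,\dots,D_j\subset D$ are disjoint, $P_D$ dominates the union of independent samples of $P_{D_1},\dots,P_{D_j}$;
\item[(D3)] under $P_L^\beta$, the configuration in a block $Q$, given the configuration outside, dominates $P_Q$.
\end{itemize}
By (D2) and the law of large numbers, $P_{Q_s}(|\omega|\ge(\rho_--\delta)s^d)\to1$ as $s\to\infty$ for every $\delta>0$. The mean of $|\omega|$ is at most $\rho_-s^d$ by \eqref{eq:binodal}. The same reasoning applies to the covered volume, and $|B(\omega)\setminus Q_s|=O(s^{d-1})$. Therefore
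\begin{equation}\label{eq:lln}
s^{-d}|\omega|\to\rho_-,\qquad s^{-d}|B(\omega)|\to\theta\qquad\text{in $P_{Q_s}$-probability.}
\end{equation}

\textbf{Step 1: fixing the number of particles.}
The next lemma shows that conditioning on $|\omega|=N$ has only a surface-order cost. Its proof uses only that $U(\omega\cup x)-U(\omega)$ is bounded and depends on the points within distance $2$ of $x$, so it also applies to the lattice models below.

\begin{lemma}[Splicing]\label{lem:splice}
Let $z$ stay in a compact subset of $(0,\infty)$. If $P_L^z(|\omega|\le N)\ge\frac14$ and $P_L^z(|\omega|\ge N)\ge\frac14$, then $P_L^z(|\omega|=N)\ge e^{-CL^{d-1}}$ for large $L$.
\end{lemma}

\begin{proof}
Take independent samples $\omega,\omega'$. Let $E$ be the event that $|\omega|\le N\le|\omega'|$ and that both have at most $C_1L^{d-1}$ points in every slab $\{j\le x_1<j+1\}$. By Poisson domination, $E$ has probability at least $\frac1{20}$ for a suitable $C_1$.

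For $j=0,\dots,L$, exchange the restrictions of $\omega$ and $\omega'$ to $\{0\le x_1<j\}$, and call the result $(\omega_j,\omega_j')$. This bijection preserves the law of a pair of independent Poisson processes. On $E$ it changes $U(\omega)+U(\omega')$ by at most $CL^{d-1}$, because $U$ is additive across the two cuts once the points within distance $2$ of them are deleted. Since $\omega_0=\omega$ and $\omega_L=\omega'$, on $E$ some $j$ satisfies $||\omega_j|-N|\le C_1L^{d-1}$. Hence
\[
P_L^z\big(\big||\omega|-N\big|\le C_1L^{d-1}\big)\ge\frac{e^{-CL^{d-1}}}{20(L+1)} .
\]
The ratio $P_L^z(|\omega|=i+1)/P_L^z(|\omega|=i)$ equals $zL^d/(i+1)$ times an average of $1/a$. It is bounded above and below on this window, and the claim follows.
\end{proof}

\textbf{Step 2: two phases at activity $\beta$.}
In view of Lemma~\ref{lem:splice}, it suffices to describe $P_L^\beta$ outside an event whose probability is smaller than any prescribed surface-order exponential.

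\begin{proposition}[Two-phase structure]\label{prop:two}
For $\beta\ge\beta_0(d)$, the bounds \eqref{eq:sizes} hold, and under $P_L^\beta$:
\begin{itemize}
\item[(i)] for every $M\ge1$, $\varepsilon>0$ and all large $L$, with probability at least $1-e^{-ML^{d-1}}$ there is a union $A$ of grid cubes of side $\frac1{2d}$ with $\Per(A)\le2ML^{d-1}$ and $\Delta(\omega,A)\le\varepsilon$;
\item[(ii)] the law of $|\omega|/L^d$ converges to $\frac12\delta_{\rho_-}+\frac12\delta_{\rho_+}$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Two colors.} Let $(\omega^+,\omega^-)$ be independent Poisson processes of intensity $\beta$, conditioned to have no two points of different colors within distance $1$. Integrating out one color shows that each has law $P_L^\beta$, and that given $\omega^-$, the process $\omega^+$ is Poisson of intensity $\beta$ outside $B(\omega^-)$. We take $\omega=\omega^+$.

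With respect to a Poisson process of intensity $\beta$, the union $\omega^+\cup\omega^-$ has density proportional to $2^{\mathsf c}$, where $\mathsf c$ counts the components of the graph joining points within distance $1$. A new point touches at most $3^d$ components. So the union dominates a Poisson process of intensity $2^{-3^d}\beta$.

\textbf{Labels.} Divide $\T_L$ into cubes of side $\frac1{2d}$, called \textit{cells}. Give a cell the label $0$ if some cell within $2d+1$ steps of it, in the maximum norm, contains no point of either color. Otherwise all points in these cells have one color $\sigma$, and the label is $\sigma$. A closed cell with label $\sigma$ is contained in $B(\omega^\sigma)$ and disjoint from $B(\omega^{-\sigma})$.

Any set $S$ of cells contains $c\,\#S$ cells with disjoint neighborhoods. By the domination above, all of $S$ has label $0$ with probability at most $q^{\#S}$, where $q=e^{-c\beta}$ for large $\beta$. Apply Lemma~\ref{lem:coarse} with $m=2dL$ to obtain $\tau$, $O$ and $k=\lceil(\log m)^2\rceil$, and set $A:=\{\tau=+\}$. By parts (i) and (iii) of that lemma,
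\begin{equation}\label{eq:per}
\Per(A)\le\#\{\tau=0\}\le2ML^{d-1}
\end{equation}
outside an event of probability $2e^{-2ML^{d-1}}$.

\textbf{Typical blocks.} In a configuration of one color, join the points within distance $2$ and call the components \textit{clusters}. For a block $Q$, let $\omega^\circ$ be the union of the clusters that lie at distance more than $2$ from $Q^c$. The energy $U$ is additive over clusters. Hence, given $\xi:=\omega\setminus\omega^\circ$, the law of $\omega^\circ$ is $P_D$ with $D:=\{x:\dist(x,Q^c\cup\xi)>2\}$, which is dominated by $P_Q$ by (D2).

Fix $\delta>0$. Call $Q$ \textit{typical} if both $\omega=\omega^+$ and $\omega=\omega^-$ satisfy
\begin{equation}\label{eq:typical}
\begin{gathered}
\omega(Q)\ge(\rho_--\delta)|Q|,\qquad|B(\omega\cap Q)|\ge(\theta-\delta)|Q|,\\
|\omega^\circ|\le(\rho_-+\delta)|Q|,\qquad|B(\omega^\circ)|\le(\theta+\delta)|Q|,\\
\omega\big(\{x\in Q:\dist(x,Q^c)\le k+2\}\big)\le\delta|Q|,
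\end{gathered}
\end{equation}
and if in addition
\begin{equation}\label{eq:poisson}
\big|\omega^+(Q)-\beta|Q\setminus B(\omega^-)|\big|\le\delta|Q| .
\end{equation}
For each color, \eqref{eq:typical} depends only on $\omega\cap Q$. By (D1)--(D3) and \eqref{eq:lln}, it fails with conditional probability at most $p_L\to0$ given $\omega\setminus Q$. Given $\omega^-$, the events \eqref{eq:poisson} are independent and also fail with probability at most $p_L\to0$. So more than $3\delta n^d$ blocks are atypical with probability at most $3\cdot2^{n^d}p_L^{\delta n^d}\le e^{-n^d}$.

\textbf{Densities.} Call $Q$ \textit{regular} if no cell with $\tau=0$ meets $Q$ or an adjacent block. Then $\tau$ has a constant value $\sigma$ on these blocks. A segment joining two points of $\omega^{-\sigma}$ within distance $2$ lies in $B(\omega^{-\sigma})$, so within these blocks it avoids the cells of $O$. By Lemma~\ref{lem:coarse}(ii), each cluster of $\omega^{-\sigma}$ meeting $Q$ has diameter at most $k$. Thus every point of $\omega^{-\sigma}$ at distance more than $k+2$ from $Q^c$ belongs to $(\omega^{-\sigma})^\circ$.

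If $Q$ is also typical, \eqref{eq:typical} gives
\[
\big|\omega^{-\sigma}(Q)-\rho_-|Q|\big|\le2\delta|Q|,\qquad
\big||B(\omega^{-\sigma})\cap Q|-\theta|Q|\big|\le2\delta|Q| .
\]
Using the first bound when $\sigma=-$, and the second with \eqref{eq:poisson} when $\sigma=+$, we get $|\omega^+(Q)-\rho_\sigma|Q||\le(2+2\beta)\delta|Q|$.

By \eqref{eq:per}, only $o(n^d)$ blocks are irregular. By (D1) and a union bound, any $4\delta n^d$ blocks together contain at most $8\beta\delta L^d$ points of $\omega^+$, outside an event of probability $e^{-cL^d}$. Hence $\Delta(\omega^+,A)\le C\delta$ with $C$ independent of $\delta$. Since $n^d\gg L^{d-1}$, this proves (i).

\textbf{Conclusion.} By Lemma~\ref{lem:coarse}(iii) and color symmetry, the events $\tau\equiv+$ and $\tau\equiv-$ each have probability tending to $\frac12$. This gives (ii). Next, $|\omega^+|=\beta|\T_L\setminus B(\omega^-)|+o(L^d)$ in probability. The cells of $O$ fill a fraction at least $1-Cq$ of the torus, by Lemma~\ref{lem:coarse}(iv). They avoid $B(\omega^-)$ when $\tau\equiv+$ and lie in $B(\omega^-)$ when $\tau\equiv-$. So $\rho_+\ge\beta(1-Cq)$ and $\rho_-\le C\beta q$, which gives \eqref{eq:sizes}.
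\end{proof}

\textbf{Step 3: completing the proof.}
By Proposition~\ref{prop:two}(ii), Lemma~\ref{lem:splice} applies with $z=\beta$. Thus $\mu_N\le e^{CL^{d-1}}P_L^\beta$. Apply Proposition~\ref{prop:two}(i) with $M=C+1$. The volume of $A$ is determined by
\[
\big|N-\rho_+|A|-\rho_-(L^d-|A|)\big|\le L^d\Delta(X,A).\tag*{\qed}
\]

\subsubsection{Phase separation from a homogeneous state}

Theorems~\ref{thm:invariant} and~\ref{thm:steady} describe the limit $t\to\infty$ at fixed $L$. We now show that the two phases appear on a time scale that does not depend on $L$.

\begin{theorem}[Spontaneous separation]\label{thm:dynamic}
Let $\beta\ge\beta_0$ and $\rho\in(\rho_-,\rho_+)$, and let the initial positions be independent and uniform. For every $\varepsilon>0$ and every sufficiently large $\ell$ there is $J<\infty$ such that, for all large $L$, the bound
\begin{equation}\label{eq:dynamic}
\mathcal W_1\left(2^{-j}\int_{2^j}^{2^{j+1}}\mathrm{Law}\big(\rho_\ell(X(t))\big)\,dt,\ \alpha\delta_{\rho_+}+(1-\alpha)\delta_{\rho_-}\right)\le\varepsilon
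\end{equation}
holds for all but at most $J$ integers $j\ge0$.
\end{theorem}

At time $0$ the local density is concentrated near $\rho$. By \eqref{eq:dynamic}, it has split into the values $\rho_\pm$ before time $2^{J+1}$, however large the system is.

\subsubsection{Proof of Theorem~\ref{thm:dynamic}}

\textbf{Step 1: entropy dissipation.}
Let $I(t)$ be the relative entropy of $\mathrm{Law}(X(t),V(t))$ with respect to $\mathrm{Law}(X(t))\otimes\kappa^{\otimes N}$.

\begin{lemma}[Dissipation]\label{lem:entropy}
If $\mathrm{Law}(X(0))\le M\mu_N$, then $\int_0^\infty I(t)\,dt\le C\log M$, where $C$ depends only on $\gamma$ and $d$.
\end{lemma}

\begin{proof}
Each velocity process satisfies a modified logarithmic Sobolev inequality. For the two diffusions see \cite[Chapter 5]{BGL}; for resampling it follows from Jensen's inequality. By tensorization, running all velocities for a time $s$ contracts the relative entropy with respect to $\kappa^{\otimes N}$ by a factor $e^{-cs}$, with $c$ independent of $N$.

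Let $X^s$ solve \eqref{eq:model} with $V(t)$ replaced by $V(s\lfloor t/s\rfloor)$. Let $H_j$ be the relative entropy of $(X^s(js),V(js))$ with respect to $\mu_N\otimes\kappa^{\otimes N}$, and let $I_j$ be the analogue of $I$ for this pair. One step first moves the positions with the velocities frozen. By the proof of Theorem~\ref{thm:invariant}(i), this preserves the relative entropy. It then moves the velocities with the positions frozen. The chain rule for entropy gives
\[
H_j-H_{j+1}\ge(e^{cs}-1)I_{j+1},\qquad\text{so that}\qquad c\int_0^\infty I_{\lceil t/s\rceil}\,dt\le H_0\le\log M .
\]
As $s\to0$, $(X^s,V)(s\lceil t/s\rceil)\to(X,V)(t)$ almost surely by Gr\"onwall's inequality. We conclude by the joint lower semicontinuity of relative entropy and Fatou's lemma.
\end{proof}

The noise acts only on the velocities. As in the hypocoercive analysis of \cite{FNZ}, we transfer the dissipation to the positions through a cross term, here $V\cdot\Psi(X)$.

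\begin{lemma}[Approximate integration by parts]\label{lem:ibp}
Let $\Psi:\T_L^N\to\R^{dN}$ be measurable with $|\Psi|\le R\sqrt N$. Then
\begin{equation}\label{eq:linear}
\big|\E[V(t)\cdot\Psi(X(t))]\big|\le CR\sqrt{NI(t)} .
\end{equation}
If also $\Psi\in C^1$ and $\|\nabla\Psi\|_{\mathrm{op}}\le R$, then with $\delta:=N^{-1}\int_T^{2T}I(t)\,dt$,
\begin{equation}\label{eq:ibp}
\left|\frac1T\int_T^{2T}\E\sum_i(a_i\dv_{X_i}\Psi_i)(X(t))\,dt\right|\le CRN\left(\frac{1+\delta}T+\sqrt{\frac\delta T}\right).
\end{equation}
\end{lemma}

\begin{proof}
The entropy inequality states that $\lambda\E_\nu G\le H(\nu\,|\,\pi)+\log\E_\pi e^{\lambda G}$. We apply it conditionally on $X(t)$, with $\pi=\kappa^{\otimes N}$, and optimize over $\lambda$. Since $\kappa$ is centered and sub-Gaussian, this gives \eqref{eq:linear}.

Under $\pi$, convex $1$-Lipschitz functions have sub-Gaussian tails uniformly in $N$, by Gaussian concentration or Talagrand's inequality. For such a centered law, the Hanson--Wright inequality of \cite{Adamczak} shows that $G:=v\cdot\mathsf Mv-\E_\pi[v\cdot\mathsf Mv]$, with $\|\mathsf M\|_{\mathrm{op}}\le1$, satisfies $\pi(|G|>u)\le2e^{-c\min(u^2/N,\,u)}$. Hence $\log\E_\pi e^{\lambda G}\le C\lambda^2N$ for $|\lambda|\le c$. It follows that replacing $V(t)$ by a sample of $\pi$ independent of $X(t)$ changes the mean of such a form, with $\mathsf M$ depending on $X(t)$, by at most $C(\sqrt{NI(t)}+I(t))$.

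For all three velocity processes, $V(t)+\gamma\int_0^tV$ is a martingale. Therefore
\[
\frac d{dt}\E[V\cdot\Psi]=-\gamma\,\E[V\cdot\Psi]+\E\sum_{i,j}a_j\,V_i\cdot(\nabla_{X_j}\Psi_i)V_j .
\]
The $\pi$-mean of the last sum is a fixed positive multiple of $\sum_ia_i\dv_{X_i}\Psi_i$. Integrating over $[T,2T]$, and using $|\E[V\cdot\Psi]|\le CRN$ at the endpoints, gives \eqref{eq:ibp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}\textup{(ii)}]
By the two lemmas, a limit point $\nu$ satisfies $\int a_i\dv_{X_i}\Psi_i\,d\nu=0$ for all smooth $\Psi_i$. So $a_i\nu$ is invariant under translations of $X_i$, and so is $e^U\nu=e^{U(X^{(i)})}a_i\nu$. As this holds for every $i$, $e^U\nu$ is a multiple of Lebesgue measure.
\end{proof}

\textbf{Step 2: infinite-volume Gibbs measures.}
A point process on $\R^d$ is \textit{Gibbs with activity $z\ge0$} if, for all measurable $G\ge0$,
\begin{equation}\label{eq:GNZ}
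\E\sum_{x\in\omega}G(x,\omega\setminus x)=\E\int G(x,\omega)\,\frac z{a(x,\omega)}\,dx .
\end{equation}
Equivalently \cite{NZ}, given the configuration $\xi$ outside a bounded region, the configuration inside has density proportional to $e^{-\beta|B(\omega)\setminus B(\xi)|}$ with respect to the Poisson process of intensity $z$.

\begin{lemma}[Densities of Gibbs measures]\label{lem:gibbs}
Let $\beta\ge\beta_0$, and let $P$ be Gibbs with activity $z$ and invariant under $\Z^d$. If $z>\beta$, then $\E_P\rho_1\ge\rho_+$. If $z<\beta$, then $\E_P\rho_1\le\rho_-$. If $z=\beta$, then $\E_P\dist(\rho_\ell,\{\rho_-,\rho_+\})\to0$ as $\ell\to\infty$, uniformly in $P$.
\end{lemma}

\begin{proof}
Boundary conditions change the energy in $[0,L)^d$ by at most $CL^{d-1}$. So the restriction of $P$ to this cube is at most $e^{CL^{d-1}}P_L^z$. By Poisson domination, the variables $\rho_\ell$ are bounded in $L^2(P)$. For $z>\beta$ and $\delta>0$,
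\[
P_L^z\big(|\omega|\le(\rho_+-2\delta)L^d\big)\le\frac{(\beta/z)^{\delta L^d}}{P_L^\beta\big(|\omega|\ge(\rho_+-\delta)L^d\big)} .
\]
The denominator is bounded below by Proposition~\ref{prop:two}(ii). Thus $P(\rho_L\le\rho_+-2\delta)\to0$, which proves the first claim. The second is symmetric.

For $z=\beta$, take $L=\ell^{d+1}$, so that the blocks have side $\ell$. With $M$ large, the event in Proposition~\ref{prop:two}(i) has $P$-probability tending to $1$, uniformly in $P$. On it, only $o(n^d)$ blocks meet the boundary of $A$. Averaging over the blocks gives the third claim.
\end{proof}

\textbf{Step 3: choosing a time interval.}
Take $\ell$ so large that every $\Z^d$-invariant Gibbs measure with activity $\beta$ and $\E\rho_1=\rho$ satisfies
\begin{equation}\label{eq:ellchoice}
\mathcal W_1\big(\mathrm{Law}(\rho_\ell),\ \alpha\delta_{\rho_+}+(1-\alpha)\delta_{\rho_-}\big)\le\varepsilon/2 .
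\end{equation}
This is possible by Lemma~\ref{lem:gibbs}. Since $0\le U\le\beta L^d$, Lemma~\ref{lem:entropy} applies with $M=e^{\beta L^d}$. Put
\[
\delta_{-1}:=\frac1N\int_0^1I,\qquad\delta_j:=\frac1N\int_{2^j}^{2^{j+1}}I\quad(j\ge0),\qquad\eta_j:=\sum_{i=-1}^j2^{(i-j)/2}\sqrt{\delta_i}.
\]
Then $\sum_j\delta_j\le C$, and $\sum_j\eta_j^2\le C$ by Young's convolution inequality.

Suppose that no $J$ works. Along a sequence $L\to\infty$ we can then choose $j\to\infty$ for which \eqref{eq:dynamic} fails and $\eta_j\to0$. With $T:=2^j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:quiet}
\delta_j\to0,\qquad T^{-1/2}\int_0^{2T}\sqrt{I(t)/N}\,dt\to0 .
\end{equation}
Let $\omega_L$ be the periodically extended configuration at a uniform time in $[T,2T]$. Its law is translation invariant. Let $W:=\sqrt T\,W_0$, where $W_0$ is independent of $\omega_L$ and has a fixed smooth density supported in the unit ball. Put $\omega_L':=\omega_L-W$.

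The counts $\omega_L([0,1)^d)$ are uniformly integrable. Indeed, $\mathrm{Law}(X(t))\le M\mu_N$ has density at most $e^{CL^d}$ with respect to the Poisson process of intensity $N/L^d$. For $G(u):=\frac u2\log(1+u)$, the variable $e^{G}$ is integrable under Poisson laws. Jensen's inequality, applied to the sum of $G$ over the unit cubes, then gives $\E\,G(\omega_L([0,1)^d))\le C$.

Along a subsequence, $(\omega_L,\omega_L')$ therefore converges in law, for the vague topology, to a jointly stationary pair $(\omega,\omega')$. Both have the same law $P$, of intensity $\rho$, and the law of $\rho_\ell(\omega_L)$ converges in $\mathcal W_1$. We will show that $P$ is Gibbs with activity $\beta$. By \eqref{eq:ellchoice}, this contradicts the choice of $j$.

\textbf{Step 4: comparing two distant regions.}
Let $\chi,h,h'\in C_c^\infty(\R^d)$ be nonnegative. We claim that, uniformly in $|w|\le\sqrt T$,
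\begin{equation}\label{eq:balance}
\E\sum_{x\in\omega_L}a(x,\omega_L\setminus x)\,\big(\chi(x)-\chi(x-w)\big)\,e^{-\langle h+h'(\cdot-w),\,\omega_L\setminus x\rangle}\to0 .
\end{equation}
Regard the three functions as functions on $\T_L$. For $\epsilon\in(0,1]$, define
\begin{gather*}
\chi_w:=\int_0^1\chi(\cdot-sw)\,ds,\qquad g:=h+h'(\cdot-w)+\epsilon\chi_w,\\
\Psi_i(X):=w\int_{\T_L}\chi_w(X_i-y)\,e^{-\sum_{p\ne i}g(X_p-y)}\,dy .
\end{gather*}
Both $\Psi_i$ and $\nabla_{X_i}\Psi_i$ are bounded by $C|w|$.

To bound the off-diagonal part of $\nabla\Psi$, let $\tilde g:=|\nabla g|^2/g$, with $0/0:=0$. The functional $g\mapsto\int\tilde g$ is convex, positively homogeneous and translation invariant. It is finite on nonnegative $C_c^\infty$ functions, since these satisfy $|\nabla h|^2\le Ch$. Hence $\int\tilde g\le C$ and $\|g\|_\infty\le C$, uniformly in $w$ and $\epsilon$. With $S_y:=\sum_ig(X_i-y)$, the Cauchy--Schwarz inequality gives, for $u,u'\in\R^{dN}$,
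\begin{align*}
\Big|\sum_{i\ne p}u_i\cdot(\nabla_{X_p}\Psi_i)u_p'\Big|
&\le C|w|\int e^{-S_y}\Big(\sum_i\chi_w(X_i-y)|u_i|\Big)\Big(\sum_p|\nabla g(X_p-y)||u_p'|\Big)dy\\
&\le\frac{C|w|}{\sqrt\epsilon}\int S_ye^{-S_y}\Big(\sum_i\chi_w(X_i-y)|u_i|^2\Big)^{\frac12}\Big(\sum_p\tilde g(X_p-y)|u_p'|^2\Big)^{\frac12}dy\\
&\le\frac{C|w|}{\sqrt\epsilon}\,|u|\,|u'| .
\end{align*}
So \eqref{eq:ibp} applies with $R=C\sqrt{T/\epsilon}$, and its right-hand side is $o(N)$ by \eqref{eq:quiet}. Since $w\cdot\nabla\chi_w=\chi-\chi(\cdot-w)$, translation invariance gives \eqref{eq:balance} with $g$ in the exponent. Removing $\epsilon\chi_w$ from $g$ changes the expectation by at most
\[
C\,\E\big[\langle\chi+\chi(\cdot-w),X\rangle\min\{1,\epsilon\langle\chi_w,X\rangle\}\big].
\]
This tends to $0$ with $\epsilon$, uniformly in $L$ and $w$, by uniform integrability and $\E\langle\chi_w,X\rangle\le C$. This proves \eqref{eq:balance}.

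\textbf{Step 5: the limit is a mixture of Gibbs measures.}
Take $h'=0$ and $w$ fixed. The sum in \eqref{eq:balance} is vaguely continuous and bounded by a multiple of a local count, so we may pass to the limit. For each $h$, the measure
\[
\chi\mapsto\E\sum_{x\in\omega}a(x,\omega\setminus x)\,\chi(x)\,e^{-\langle h,\omega\setminus x\rangle}
\]
is therefore translation invariant, and hence a multiple of Lebesgue measure. Laplace functionals determine finite measures on configurations. So there is a finite measure $\Gamma$ such that, for all $G\ge0$,
\begin{equation}\label{eq:campbell}
\E\sum_{x\in\omega}a(x,\omega\setminus x)\,G(x,\omega\setminus x)=\iint G(x,\xi)\,dx\,\Gamma(d\xi).
\end{equation}
Define the total speed per unit volume by
\[
Z(\omega):=\limsup_{s\to\infty,\ s\in\mathbb N}\ s^{-d}\sum_{x\in\omega\cap Q_s}a(x,\omega\setminus x).
\]
By the ergodic theorem, this is an almost sure and $L^1$ limit, and it is almost surely invariant under $\Z^d$. Take $G=s^{-d}\mathbf 1_{Q_s}(x)e^{-\langle h,\xi\rangle}$ in \eqref{eq:campbell} and let $s\to\infty$. Since $\langle h,\omega\setminus x\rangle=\langle h,\omega\rangle$ for $x$ outside the support of $h$, we get $\Gamma=Z\cdot P$.

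Thus \eqref{eq:GNZ} holds with $Z(\omega)$ in place of $z$. Removing a point does not change $Z$, so we may multiply $G$ by any nonnegative function of $Z$. It follows that $P(\,\cdot\mid Z=z)$ is a $\Z^d$-invariant Gibbs measure with activity $z$, for almost every value $z$ of $Z$.

Next take $w=W$ in \eqref{eq:balance} and average over $W$. The distance from $W$ to $L\Z^d$ tends to infinity in probability. In the limit,
\[
\E\Big[e^{-\langle h',\omega'\rangle}\sum_{x\in\omega}a(x,\omega\setminus x)\chi(x)e^{-\langle h,\omega\setminus x\rangle}\Big]
=\E\Big[e^{-\langle h,\omega\rangle}\sum_{x\in\omega'}a(x,\omega'\setminus x)\chi(x)e^{-\langle h',\omega'\setminus x\rangle}\Big].
\]
This is an identity between measures in $\chi$, so we may take $\chi=s^{-d}\mathbf 1_{Q_s}$ and let $s\to\infty$. We obtain $\E[(Z(\omega)-Z(\omega'))e^{-\langle h,\omega\rangle-\langle h',\omega'\rangle}]=0$ for all $h,h'$. Therefore
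\begin{equation}\label{eq:ZZ}
Z(\omega)=Z(\omega')\quad\text{almost surely.}
\end{equation}

\textbf{Step 6: the activity equals $\beta$.}
We show that the density averaged at scale $\sqrt T$ has not yet moved away from $\rho$. Let $\chi$ be as in Step 4 with $\int\chi=1$, and let $\zeta$ be the periodization of $x\mapsto\E\chi(x-W)$. Then $\int_{\T_L}\zeta=1$, $\|\zeta\|_\infty\to0$ and $\int_{\T_L}|\nabla\zeta|\le CT^{-1/2}$. Define
\[
Y_y(X):=\sum_i\zeta(X_i-y)-\frac N{L^d},\qquad\Phi(X):=\int_{\T_L}\Big(\sqrt{1+Y_y(X)^2}-1\Big)dy .
\]
The initial positions are independent, so $\E\Phi(X(0))\le N\|\zeta\|_\infty=o(L^d)$. Moreover $|\nabla_{X_i}\Phi|\le CT^{-1/2}$, and \eqref{eq:linear} gives
\[
\frac d{dt}\E\Phi(X(t))=\E\sum_ia_iV_i\cdot\nabla_{X_i}\Phi\le C\sqrt{NI(t)/T}.
\]
By \eqref{eq:quiet}, $\E\Phi(X(t))=o(L^d)$ uniformly in $t\le2T$. By translation invariance, $\E[\langle\chi,\omega_L'\rangle\mid\omega_L]\to\rho$ in $L^1$. Testing against $e^{-\langle h,\omega_L\rangle}$ and passing to the limit shows that the conditional intensity of $\omega'$ given $\omega$ is the constant $\rho$.

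Combining this with \eqref{eq:ZZ} and Lemma~\ref{lem:gibbs},
\[
\rho\,P(Z>\beta)=\E\big[\rho_1(\omega');\,Z(\omega)>\beta\big]=\E\big[\rho_1(\omega');\,Z(\omega')>\beta\big]\ge\rho_+P(Z>\beta).
\]
Since $\rho<\rho_+$, we have $P(Z>\beta)=0$. In the same way, $\rho>\rho_-$ gives $P(Z<\beta)=0$. So $P$ is Gibbs with activity $\beta$, which is the contradiction sought in Step 3.\hfill$\qed$

\subsection{Discrete-Space Analysis}\label{sec:lattice}

\subsubsection{The lattice dynamics}

Let $L$ be even and $\Lambda:=(\Z/L\Z)^d$. As in \cite{TTCB}, particle $i$ has a site $X_i$ and a direction $V_i\in\{\pm e_1,\dots,\pm e_d\}$. The direction is resampled uniformly at rate $\gamma$, and the particle jumps to $X_i+V_i$ at rate $a_i(X)$. Let $n_x$ be the number of particles at $x$.

Let $v$ be a measurable function on $[0,\infty)$, bounded above and below by positive constants, and let $f,F$ be as in \eqref{eq:f}. For a density scale $K>0$, we use the anchored rates \eqref{eq:anchor} with
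\begin{equation}\label{eq:latticeU}
U(X):=\frac Kd\sum_{\text{bonds }\{x,y\}}F\Big(\frac{n_x+n_y}{2K}\Big).
\end{equation}
Explicitly, a particle at $x$ has rate
\[
a_i=\exp\left(\frac1{2d}\sum_{y\sim x}\int_0^1\log v\Big(\frac{n_x+n_y-u}{2K}\Big)\,du\right),
\]
a geometric mean of $v$ over the densities of the adjacent bonds.

The unique invariant law is $\mu_N\propto e^{-U}$, with independent uniform directions. To see this, consider the jumps of particle $i$. Their probability flux out of a state is proportional to $e^{-U(X^{(i)})}$, and so is their flux into it, because $X^{(i)}$ does not change in such a jump. Resampling preserves the uniform directions, and the chain is irreducible. This is the partial balance of Whittle networks \cite{Whittle}; the on-site case appears in \cite{TTCB}.

Let $P_L^z$ give the occupation numbers a weight proportional to $e^{-U}\prod_xz^{n_x}/n_x!$. By continuity, choose $z_L$ with $P_L^{z_L}(\sum_xn_x\le N)=\frac12$. The law $P_L^z$ lies stochastically between products of Poisson laws with means $z/\sup v$ and $z/\inf v$. So for large $L$, using Lemma~\ref{lem:splice},
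\begin{equation}\label{eq:ensemble}
\tfrac12\rho\inf v\le z_L\le2\rho\sup v,\qquad\mu_N\le e^{CL^{d-1}}P_L^{z_L}.
\end{equation}

\subsubsection{The Tailleur--Cates criterion}

\begin{theorem}[Common-tangent construction]\label{thm:TC}
Suppose that an affine function $f_0\le f$ touches $f$ at exactly two points $0<r_-<r_+$. For every $\varepsilon>0$ there is $K_0$ such that the following holds for $K\ge K_0$ and $\rho/K\in(r_-,r_+)$. There is $C$ such that, with $\mu_N$-probability tending to $1$ as $L\to\infty$, some $A\subset\Lambda$ with at most $CL^{d-1}$ boundary bonds satisfies
\[
\sum_{x\in A}\Big|\frac{n_x}K-r_+\Big|+\sum_{x\notin A}\Big|\frac{n_x}K-r_-\Big|\le\varepsilon L^d .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (excess energy).} Write $r_x:=n_x/K$ and $z_L=Ke^\lambda$. By \eqref{eq:ensemble}, $\lambda$ lies in a compact set independent of $K$. Let $s(r):=r\log r-r$, and define
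\[
\varphi(r,r'):=\frac{s(r)+s(r')}2+F\Big(\frac{r+r'}2\Big)\ \ge\ f\Big(\frac{r+r'}2\Big),
\]
where equality holds only if $r=r'$. Put
\[
e_{xy}:=\varphi(r_x,r_y)-\lambda\frac{r_x+r_y}2-\min_r\big(f(r)-\lambda r\big)\ge0,\qquad\mathcal E:=\frac1d\sum_{\text{bonds}}e_{xy}.
\]
Then $P_L^{z_L}=\Xi^{-1}e^{-K\mathcal E}\prod_xc_{n_x}$, where $c_j:=j^je^{-j}/j!\in[(e\sqrt{j+1})^{-1},1]$ and $\Xi$ normalizes.

A constant configuration near a minimizer of $f(r)-\lambda r$ gives $\Xi\ge e^{-o(K)L^d}$ as $K\to\infty$. Since $f$ is superlinear, $\mathcal E\ge\sum_x(r_x-C)$. For $K\ge2$, the sum of $e^{-K\mathcal E/2}$ over all configurations is thus at most $(CK)^{L^d}$. Consequently there is $\delta_K>0$, tending to $0$ as $K\to\infty$, with
\begin{equation}\label{eq:excess}
P_L^{z_L}(\mathcal E\ge uL^d)\le e^{-K(u/2-\delta_K)L^d},\qquad u>0 .
\end{equation}

\textbf{Step 2 (the two densities).} By \eqref{eq:ensemble} and \eqref{eq:excess}, $\mathcal E\le3\delta_KL^d$ with $\mu_N$-probability tending to $1$. The average $\bar r$ of the $r_x$ lies in $[r_-,r_+]$, so $\min_r(f(r)-\lambda r)\le f_0(\bar r)-\lambda\bar r$. Hence
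\[
\frac1d\sum_{\text{bonds}}\Big[\varphi(r_x,r_y)-f_0\Big(\frac{r_x+r_y}2\Big)\Big]\le\mathcal E\le3\delta_KL^d .
\]
The bracket is continuous, nonnegative and superlinear, and it vanishes only at $(r_-,r_-)$ and $(r_+,r_+)$. For large $K$ it follows that $\sum_x\dist(r_x,\{r_-,r_+\})\le\frac\varepsilon2L^d$.

\textbf{Step 3 (domains).} Let $r_*:=(r_-+r_+)/2$, let $f^{**}$ be the convex envelope of $f$, and set
\[
\eta:=\inf_{r\le r_*\le r'}\Big[\varphi(r,r')-f^{**}\Big(\frac{r+r'}2\Big)\Big].
\]
The bracket is positive, because $f(r_*)>f^{**}(r_*)$, and it tends to infinity with $r'$. So $\eta>0$. For every $\lambda$, a bond with $r_x\le r_*\le r_y$ has $e_{xy}\ge\eta$.

Give $x$ the label $0$ if some edge of the cube $x+\{0,1\}^d$ has excess energy at least $\eta$. Otherwise $r-r_*$ has a constant sign on this cube, and this sign is the label. The measure $P_L^{z_L}$ has symmetric nearest-neighbor interactions, so it is reflection positive in hyperplanes of sites. The chessboard estimate \cite{FILS,Biskup} states that a reflection-symmetric event occurs on each of $j$ given unit cubes with probability at most $p^{j/L^d}$, where $p$ is the probability that it occurs on all cubes.

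If all labels are $0$, then $\mathcal E\ge\eta L^d/(d2^{d-1})$. By \eqref{eq:excess}, Lemma~\ref{lem:coarse} therefore applies with $q=q_K\to0$. Let $A:=\{\tau=+\}$. By that lemma and \eqref{eq:ensemble}, with $\mu_N$-probability tending to $1$, $A$ has at most $CL^{d-1}$ boundary bonds, and at most $C_dq_KL^d$ sites lie outside $O$. A site $x\in O$ belongs to $A$ exactly when $r_x>r_*$. Together with Step 2, this proves the theorem.
\end{proof}

\subsubsection{An exact phase diagram}

Let $d=2$ and $b>1$, and consider the following rule. \textit{A particle that shares its site jumps at rate $1$. A particle that is alone on its site jumps at rate $b^j$, where $j$ is the number of empty neighboring sites.} This is \eqref{eq:latticeU} with $K=\frac12$, $v=b^4$ on $[0,1]$ and $v=1$ on $(1,\infty)$. For $b>b_c:=3+2\sqrt2$, define
\[
m_*:=\Big(1-\frac{16b^2}{(b-1)^4}\Big)^{1/8},\qquad
\varrho_\pm:=\frac{1\pm m_*}2\,(1+b^{-2})\log(1+b^2).
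\]

\begin{theorem}[Exact phase diagram]\label{thm:ising}
If $b>b_c$ and $\rho\in(\varrho_-,\varrho_+)$, let $\nu$ be the law on $\{\varrho_-,\varrho_+\}$ with mean $\rho$. In all other cases let $\nu:=\delta_\rho$. Then, for every $\gamma>0$, the steady state satisfies
\[
\lim_{\ell\to\infty}\limsup_{L\to\infty}\ \mathcal W_1\big(\mathrm{Law}_{\mu_N}(\rho_\ell),\nu\big)=0 .
\]
In particular, the density gap $\varrho_+-\varrho_-$ is asymptotic to a constant times $(b-b_c)^{1/8}$ as $b\downarrow b_c$.
\end{theorem}

\begin{proof}
Put $\sigma_x:=1$ if $n_x>0$ and $\sigma_x:=-1$ otherwise. The energy is $\log b$ times the number of bonds with an occupied endpoint:
\[
U=\frac{\log b}4\sum_{\text{bonds}}(3+\sigma_x+\sigma_y-\sigma_x\sigma_y).
\]
Summing over $n_x\ge1$ gives each occupied site the weight $e^z-1$. So under $P_L^z$, $\sigma$ is the Ising model with coupling $\frac14\log b$ and field $\mathfrak h(z):=\frac12\log((e^z-1)/b^2)$. Given $\sigma$, the occupied sites carry independent Poisson numbers conditioned to be positive, with mean $\psi(z):=z/(1-e^{-z})$.

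Pass to a subsequence along which $z_L\to z$ and the law of $\sigma$ under $\mu_N$ converges locally. By \eqref{eq:ensemble}, this law has relative entropy $o(L^2)$ with respect to the Ising model with field $\mathfrak h(z)$. Its limit is translation invariant and minimizes the specific free energy. By the variational principle \cite[Chapter 15]{Georgii}, it is a Gibbs state.

Let $m_\ell$ be the average of $\sigma$ over $[0,\ell)^2$, and let $Y:=|\rho_\ell-\psi(z_L)(1+m_\ell)/2|$. Apply the entropy inequality and \eqref{eq:ensemble} to the sum of $\lfloor L/\ell\rfloor^2$ disjoint translates of $Y$. This gives
\[
\E_{\mu_N}Y\le C\ell^2/L+\log\max_\sigma\E_{P_L^{z_L}}[e^Y\mid\sigma],
\]
which tends to $0$ as $L\to\infty$ and then $\ell\to\infty$. In particular $\rho=\psi(z)(1+\E\sigma_0)/2$ in the limit state.

We now use the following facts about the planar Ising model; see \cite{FV}. The critical coupling is $\frac12\log(1+\sqrt2)=\frac14\log b_c$. The Gibbs state is unique, and hence ergodic, if $\mathfrak h\ne0$ or $b\le b_c$, and the magnetization is nondecreasing in $\mathfrak h$. If $\mathfrak h=0$ and $b>b_c$, every Gibbs state is a mixture of two ergodic states \cite{Aizenman,Higuchi}, whose magnetizations are $\pm m_*$ \cite{Yang}.

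Both $\psi$ and $\mathfrak h$ are strictly increasing, and $\mathfrak h$ vanishes at $z=\log(1+b^2)$. So $\rho$ determines $z$ and the limit state, whatever the subsequence. That state is a nontrivial mixture exactly when $b>b_c$ and $\rho\in(\varrho_-,\varrho_+)$. The ergodic theorem for $m_\ell$ finishes the proof.
\end{proof}

\section{Conclusion}

Anchoring each particle to the energy of the others turns a many-body potential into a quorum-sensing rule with a known steady state. We used this to prove motility-induced phase separation at fixed microscopic parameters, both in the steady state and from a homogeneous start. On the lattice we obtained the common-tangent construction and one exact phase diagram of Ising type. Two questions remain open: the rate at which the domains grow, and whether separation survives small changes of the speeds that destroy the form \eqref{eq:anchor}.

\appendix

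\section{Removing Small Contours}

Here we prove the Peierls-type lemma used in Proposition~\ref{prop:two} and Theorem~\ref{thm:TC}. ``Connected'' refers to nearest-neighbor adjacency, and ``$*$-connected'' to adjacency in the maximum norm. Diameters are taken in the maximum norm.

\begin{lemma}[Coarse-graining]\label{lem:coarse}
There are $q_0,C>0$, depending only on $d$, such that the following holds for $0<q\le q_0$ and large $m$. Let the sites of $(\Z/m\Z)^d$ carry random labels in $\{+,-,0\}$. Suppose that nearest neighbors never have opposite signs, and that every set $S$ is entirely labeled $0$ with probability at most $q^{\#S}$. Put $k:=\lceil(\log m)^2\rceil$.

Then the labels determine a function $\tau$ with values in $\{+,-,0\}$, which changes sign when the labels do, and a set $O\subset\{\tau\ne0\}$, such that with $H:=\{\tau\ne0\}\setminus O$:
\begin{itemize}
\item[(i)] $\tau$ equals the label on $O$, and $\tau$ never has opposite signs at nearest neighbors;
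\item[(ii)] every connected subset of $H$ has diameter less than $k$;
\item[(iii)] $\E\,e^{\#\{\tau=0\}}\le\exp(m^d2^{-k})$, which tends to $1$ as $m\to\infty$;
\item[(iv)] $\#H\le Cqm^d$ with probability at least $1-\exp(-qm^d/k^d)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1 (construction).} Extend the labels periodically to $\Z^d$. A \textit{contour} is a $*$-connected component $S$ of the sites labeled $0$, and it is \textit{small} if $\#S\le k$. The \textit{filling} $\hat S$ of a small contour is the complement of the infinite connected component of $\Z^d\setminus S$. It lies in the bounding box of $S$, so it has diameter less than $k$ and $\#\hat S\le(\#S)^d$.

Let $\partial S$ be the set of sites outside $\hat S$ that are $*$-adjacent to $S$. For every finite $*$-connected $S$, the set $\partial S$ is connected; see \cite[Lemma 2.23]{Kesten} or \cite{Timar}. Its sites have nonzero labels, so they all have the same sign.

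Let $\hat S\ne\hat S'$ be fillings of small contours that are maximal under inclusion. The set formed by $S$ and its $*$-neighbors is connected and avoids $S'$. If it lay in a finite component of $\Z^d\setminus S'$, we would have $\hat S\subset\hat S'$. So $S\cup\partial S$ avoids $\hat S'$, and symmetrically. Now follow a path to infinity from a hypothetical site of $\hat S\cap\hat S'$. Its first visit to $S\cup S'$ is still in $\hat S\cap\hat S'$, which is impossible. Thus $\hat S'$ is disjoint from $\hat S\cup\partial S$.

On each maximal filling $\hat S$, let $\tau$ be the sign of $\partial S$. Elsewhere let $\tau$ be the label. Let $O$ consist of the sites outside all fillings that have a nonzero label. Then $H$ is the union of the maximal fillings. A nearest-neighbor step out of a maximal filling $\hat S$ lands in $\partial S\subset O$. This proves (i) and (ii).

\textbf{Step 2 (estimates).} We now count contours on the torus. Distinct contours are disjoint. For any weights $w(S)\ge0$, expanding the product therefore gives
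\[
\E\prod_{\text{contours }S}e^{w(S)}\le\exp\Big(\sum_{S\ *\text{-connected}}q^{\#S}\big(e^{w(S)}-1\big)\Big).
\]
There are at most $m^dC_0^j$ $*$-connected sets of size $j$, where $C_0$ depends only on $d$. Choose $q_0:=1/(2eC_0)$.

The set $\{\tau=0\}$ is contained in the contours of size greater than $k$. Taking $w(S)=\#S\cdot\mathbf 1\{\#S>k\}$ gives (iii). Taking $w(S)=(\#S/k)^d\,\mathbf 1\{\#S\le k\}$, and using $e^w-1\le2w$ on $[0,1]$, gives $\E\exp(\#H/k^d)\le\exp(C'qm^d/k^d)$. Markov's inequality then gives (iv) with $C=C'+1$.
\end{proof}

\end{document}
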